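# Worst-Case Convergence of Alternating Graph and Model Learning with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative learning solvers such as the one behind DeLAMA alternate between inferring a collaboration graph and updating the agents' models along it. Each step is convex. We determine how slowly the alternation can converge when the losses are strongly convex quadratics and both steps are solved exactly. If the limit is second-order stationary, for example a local minimizer, the error after $k$ alternations either decays geometrically or has exact order $1/k$, for any number of agents and any model dimension. The rate $1/k$ occurs with four agents and a unique stationary point. Without the second-order condition, and for every fixed model dimension $d\ge2$, the worst-case rate with $N$ agents is $k^{-\alpha}$ with $\alpha=2^{-\Theta(N)}$. The slow example starts from DeLAMA's own initialization and arranges the agents into a mechanical linkage that squares a displacement at every stage. All rates are asymptotic, with instance-dependent constants, and the slow instances are necessarily non-generic.

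## 1 Introduction

Agents that learn related tasks can gain from one another, provided that each finds the right partners. When the partners are unknown, a common approach is to learn a graph together with the models [1]–[3]. DeLAMA, proposed by Tang et al. [1], does this without a server and over a lifetime of tasks. Each agent compresses its history into a quadratic loss. The solver then alternates between assigning weights to the links and smoothing the models along the weighted links.

Tang et al. analyze these two steps separately. They bound the error of their graph solver and prove a linear rate for their model solver. Since every alternation costs communication, it is natural to ask whether the linear rate extends to the whole loop.

General theory gives only a weak answer. Łojasiewicz-type arguments [4]–[6] prove convergence at a rate $k^{-\alpha}$, but the guaranteed $\alpha$ is exponentially small in the number of agents. They do not say whether such slowness can occur for this objective.

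To improve the upper bound, we use the fact that the joint objective is a cubic polynomial on a polyhedron. To obtain the lower bound, we build a six-agent system that can rotate freely through stationary configurations, and we chain many copies of it.

For strongly convex quadratic losses and exact steps, the analysis gives three results.

1. At a second-order stationary limit, the error is either geometric or of exact order $1/k$.
2. The order $1/k$ is attained even when the global minimizer is the only stationary point. The linear rate of [1] therefore does not extend to the loop.
3. At other limits, the exponent can be $2^{-\Omega(N)}$ with two-dimensional models. For fixed $d\ge2$, the general bound is thus optimal up to the base of the exponential.

**Section** 2 formulates the problem, **Section** 3 describes the constructions, and **Section** 4 states the theorems. **Section** 5 discusses related work and **Section** 6 concludes. The proofs are in **Appendix** A.

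## 2 Problem Formulation

### 2.1 Task Setting

Fix one timestamp. There are $N\ge2$ agents with models $\theta_i\in\mathbb R^d$, and a nonempty set $E$ of undirected communication links. Up to a constant, the memorized loss of agent $i$ plus its ridge penalty is $\frac12(\theta_i-y_i)^\top A_i(\theta_i-y_i)$, where $y_i$ is its locally learned model. We assume $A_i\succ0$. This holds for convex task losses with a positive ridge parameter. Conversely, least-squares tasks with a small ridge parameter produce any such data.

DeLAMA adds the coupling $\lambda_2\sum_{i,j}W_{ij}\|\theta_i-\theta_j\|^2+\lambda_3\|W\|_F^2$, where $W$ is nonnegative, is supported on $E$, and has a fixed sum. Its graph step returns a symmetric $W$. For $e=\{i,j\}$, put $w_e=2\lambda_3W_{ij}/\lambda_2$ and $s_e(\theta)=\|\theta_i-\theta_j\|^2$. Dividing the objective by $2\lambda_2^2/\lambda_3$ and rescaling the $A_i$ gives

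$$
J(\theta,w)=\frac12\sum_i(\theta_i-y_i)^\top A_i(\theta_i-y_i)+\frac12\sum_{e\in E}w_es_e(\theta)+\frac14\|w\|^2. \tag{1}
$$

The weights range over $\mathcal W=\{w\ge0:\sum_ew_e=m\}$, where $m>0$ is the rescaled budget.

Let $A=\operatorname{diag}(A_i)$, and let $L(w)$ be the graph Laplacian acting on each model coordinate. Exact minimization over the two blocks in turn gives

$$
w^{k+1}_e=\big(\tau-s_e(\theta^k)\big)_+,\qquad \theta^{k+1}=\big(A+L(w^{k+1})\big)^{-1}Ay. \tag{2}
$$

The *level* $\tau$ is the unique number for which the weights sum to $m$. The *local initialization* of [1] is $\theta^0=y$.

A pair $(\theta^*,w^*)$ is *stationary* if (2) fixes it. It is *second-order stationary* if, in addition, the Hessian form of $J$ at this pair is nonnegative on every $(x,u)$ with $w^*+u\in\mathcal W$ and $\langle\nabla_wJ(\theta^*,w^*),u\rangle=0$. Every local minimizer has this property. *Strict complementarity* means that no $s_e(\theta^*)$ equals the level.

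For a sequence with limit $(\theta^*,w^*)$, define

$$
\mathrm{err}_k=\|\theta^k-\theta^*\|+\|w^k-w^*\|,\qquad \mathrm{gap}_k=J(\theta^k,w^k)-J(\theta^*,w^*).
$$

Constants in convergence rates may depend on the instance and the starting point.

### 2.2 Relations to Previous Guarantees

The theorems of [1] concern the inner solvers for the two steps of (2). For the outer loop, the best explicit rate that we know from general theory is $O(k^{-1/(Q-2)})$, where

$$Q=4\cdot9^{Nd-1}.$$

**Table** 1 compares it with our results.

**Table 1.** Decay of $\mathrm{err}_k$ under (2).

| Limit | General theory | This paper |
|---|---|---|
| Local minimizer with strict complementarity | $O(k^{-1/(Q-2)})$ | Geometric |
| Second-order stationary | $O(k^{-1/(Q-2)})$ | Geometric or $\asymp1/k$; both occur |
| Arbitrary | $O(k^{-1/(Q-2)})$ | As slow as $k^{-2^{-\Omega(N)}}$ for $d\ge2$ |

## 3 Constructions for Slowly Converging Collaboration

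All examples have isotropic losses $A_i=a_iI$. We call $a_i$ the *curvature* and $y_i$ the *data* of agent $i$.

### 3.1 Four-Agent System

Take scalar models, the complete communication graph on four agents, and

$$
a_i=2,\qquad m=\tfrac12,\qquad y=\Big(0,\ \sqrt{27/40},\ 20-\sqrt{4/5},\ 20\Big). \tag{3}
$$

The links $\{1,2\}$ and $\{3,4\}$ compete for the budget, and the optimum gives all of it to the first. However, a small weight on the second link shortens it just enough to reproduce that weight to first order.

### 3.2 Wheels

The larger example lives in $\mathbb R^2=\mathbb C$, and its limiting level is $17$. If we freeze the level and allow signed weights, eliminating $w$ leaves the energy

$$
\Lambda(\theta)=\frac12\sum_ia_i|\theta_i-y_i|^2-\frac14\sum_e\big(17-s_e(\theta)\big)^2. \tag{4}
$$

Its gradient at agent $i$ is $a_i(\theta_i-y_i)+\sum_{j\sim i}(17-s_{ij})(\theta_i-\theta_j)$.

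Let $\zeta=\exp(2\pi\mathrm i/3)$, and let $b\ge18$ be a sufficiently large absolute constant. A *wheel* centered at $0$ consists of:

- three inner agents $p_0,p_1,p_2$, each with data $0$ and curvature $6$;
- three outer agents $q_0,q_1,q_2$, with data $3(1+18/b)\zeta^l$ and curvature $b$;
- all nine links between inner and outer agents.

Consider the configurations

$$
p_l=\exp(\mathrm i\phi)\,\zeta^l,\qquad q_l=3\zeta^l. \tag{5}
$$

For $|p|=1$ and $|q|=3$, we have $17-|p-q|^2=7+p\bar q+\bar pq\ge1$ and

$$
\big(17-|p-q|^2\big)(p-q)=-2p-6q+p^2\bar q-\bar pq^2. \tag{6}
$$

The vertices of a centered equilateral triangle sum to zero, and so do their squares. Hence the links contribute $-6p$ to the gradient at $p$ and $18q$ to the gradient at $q$. The losses contribute $6p$ and $-18q$. Thus **(5) is a critical point of $\Lambda$ for every angle $\phi$**. Its nine weights are positive and always sum to $63$.

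### 3.3 Chain of Wheels

Let $\ell=\sqrt{17}$. Place $n$ wheels at centers $c_j$ satisfying $c_{j+1}+\zeta=c_j+1+\ell$. For $j<n$, a link called *cable $j$* joins $p_0$ of wheel $j$ to $p_1$ of wheel $j+1$. Cable $n$ joins $p_0$ of wheel $n$ to a *terminal* agent, with data $y_o=c_n+1+\ell$ and small curvature $a_o$. These $6n+1$ agents and $10n$ links form the *core*.

Let $R=400$. Add $B$ separate *ballast pairs*. Each consists of two linked agents with curvature $32/(R-1)$ and data $\pm R/2$ relative to their center. The positions $\pm1/2$ are critical for (4) and give the link weight $16$.

Let $E_0$ be the set of all these links, and let $m=63n+16B$. Let $\theta^*$ be the configuration with all wheel angles zero, the terminal at $y_o$, and the ballast pairs at their critical positions. It is stationary with level $17$. Each cable is horizontal, with length $\ell$ and weight zero.

Each wheel sits at a dead center for its outgoing cable. Turning it by $\phi$ pulls that cable by order $\phi^2$, which turns the next wheel by order $\phi^2$. A turn $t$ of the first wheel therefore moves the terminal by order $t^{2^n}$, and the restoring torque has order $t^{2^{n+1}-1}$.

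### 3.4 Local Initialization

The chain has unstable directions, so the iterates must be placed on a particular orbit. The ballast links are long at $\theta^0=y$, which frees their budget in the first step. We spend it on temporary links to helper agents, which pull every model exactly onto the slow orbit. The level then drops, and the temporary links never receive weight again. **Appendix** A.4 gives the details.

## 4 Theoretical Analysis

All statements concern the exact iteration (2) with $A_i\succ0$.

**Convergence to a stationary point.** We first record what standard tools give.

**Proposition 1.** *From any starting point, (2) converges to a stationary pair, with $\mathrm{err}_k=O(k^{-1/(Q-2)})$ and $\mathrm{gap}_k=O(1/k)$. For fixed $A$, $E$ and $m$, and for almost every $y$, the convergence is geometric from every starting point.*

**Proposition** 1 shows that slow instances must be non-generic; see **Appendix** A.1.

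**Rates at second-order stationary limits.** At these limits, the exponent does not depend on $N$ or $d$.

**Theorem 1.** *Suppose that (2), from any starting point, converges to a second-order stationary pair. Then either $\mathrm{err}_k=O(\rho^k)$ for some $\rho<1$, or*

$$\mathrm{err}_k\asymp k^{-1}\quad\text{and}\quad \mathrm{gap}_k\asymp k^{-3}.$$

*The first case holds whenever the limit is a local minimizer with strict complementarity.*

**Theorem** 1 does not require the limit to be isolated; see **Appendix** A.2. The proof of the dichotomy works for any polytope of nonnegative weights and any positive definite quadratic penalty on them. It therefore also covers the alternating method of Dong et al. [2].

**Tightness at a unique minimizer.** The slower case needs no spurious stationary points.

**Theorem 2.** *The instance (3) has exactly one stationary pair. It is the global minimizer and has $w^*_{34}=0$. From the local initialization, $w^k_{34}=(1+o(1))/k$.*

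**Theorem** 2 shows that order $1/\epsilon$ alternations can be necessary for error $\epsilon$; see **Appendix** A.3.

**Rates at arbitrary limits.** Our main lower bound comes from the chain of wheels.

**Theorem 3.** *For every $n\ge1$, there is an instance with $d=2$, isotropic losses, at most $10^6n$ agents, and a connected communication graph of maximum degree five, on which (2) from the local initialization satisfies*

$$\|\theta^k-\theta^*\|\asymp\|w^k-w^*\|\asymp k^{-1/(2^{n+1}-2)}.$$

*If the starting point may be chosen, $6n+3$ agents suffice.*

See **Appendix** A.4 for the proof. By **Theorem** 1, this limit is not second-order stationary.

Let $\alpha(N,d)$ be the supremum of the exponents $\alpha$ for which $\mathrm{err}_k=O(k^{-\alpha})$ on every instance with $N$ agents in dimension $d$, from the local initialization. We can pad the example with zero coordinates and distant idle agents. For $d\ge2$ and $N\ge10^6$, this gives

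$$
\frac1{4\cdot9^{Nd-1}-2}\ \le\ \alpha(N,d)\ \le\ \frac1{2^{\lfloor N/10^6\rfloor+1}-2}.
$$

Hence $\alpha(N,d)=2^{-\Theta(N)}$ for every fixed $d\ge2$.

## 5 Related Work

### 5.1 Joint Graph and Model Learning

Dong et al. [2] alternate between learning a Laplacian and denoising signals. Zantedeschi et al. [3] learn personalized models and a collaboration graph without a server. Recently, Wan and Vlaski [7] studied the estimation error of task graphs learned from noisy local models. Our subject is different: the worst-case rate of the outer loop for the objective of [1].

### 5.2 Rates from Łojasiewicz Inequalities

Attouch and Bolte [4] and Xu and Yin [5] derive convergence rates from a Łojasiewicz exponent, and D'Acunto and Kurdyka [6] bound that exponent for polynomials. Yamasaki and Tanaka [8] combine such tools for mean shift. **Proposition** 1 is an application of this method.

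Kurdyka, Mostowski and Parusiński [9] show that an analytic function behaves like a power of the distance along a convergent gradient trajectory. The curve and trapping arguments in **Appendix** A.2 adapt their ideas. Ahmadi and Zhang [10] characterize the local minima of unconstrained cubic polynomials. The additions here are: i) the bound three on that power for the constrained objective (1); and ii) the resulting dichotomy for a discrete, piecewise smooth iteration.

### 5.3 Exponentially Flat Examples

Repeated squaring is the classical source of exponentially large Łojasiewicz exponents [11], and high-order flexes are known in rigidity theory [12]. Exponents of the form $1/(2^{n+1}-2)$ also appear in bounds for alternating projections on semidefinite feasibility problems [13].

Our example also uses repeated squaring. The differences are: i) it realizes the squaring exactly using only isotropic losses, Laplacian coupling and one budget; and ii) the slow orbit is reached from an initialization that the data dictate.

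## 6 Conclusion

For strongly convex quadratic losses and exact steps, DeLAMA's alternation has worst-case rate $1/k$ at second-order stationary limits. Over all limits, its worst-case exponent is $2^{-\Theta(N)}$ in each fixed dimension $d\ge2$. We have not determined the base of this exponential, its dependence on $d$, or whether it occurs for scalar models or complete communication graphs. The lower bounds concern the iteration (2) and do not exclude faster algorithms for (1).

## References

[1] S. Tang, R. Ye, C. Xu, X. Dong, S. Chen, and Y. Wang, "Decentralized and lifelong-adaptive multi-agent collaborative learning," arXiv:2403.06535, 2024.

[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, 2016.

[3] V. Zantedeschi, A. Bellet, and M. Tommasi, "Fully decentralized joint learning of personalized models and collaboration graphs," *AISTATS*, 2020.

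[4] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, 2009.

[5] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imaging Sci.*, 2013.

[6] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, 2005.

[7] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

[8] R. Yamasaki and T. Tanaka, "Convergence analysis of mean shift," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

[9] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, 2000.

[10] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Adv. Math.*, 2022.

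[11] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, 1999.

[12] R. Connelly and H. Servatius, "Higher-order rigidity—what is the proper definition?" *Discrete Comput. Geom.*, 1994.

[13] D. Drusvyatskiy, G. Li, and H. Wolkowicz, "A note on alternating projections for ill-posed semidefinite feasibility problems," *Math. Program.*, 2017.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

## Appendix A: Proofs and Analysis

We use two results from real algebraic geometry.

- **Gradient inequality** [6]. If a real polynomial $P$ of degree at most four in $Nd$ variables satisfies $P(0)=0$ and $\nabla P(0)=0$, then $\|\nabla P\|\ge c|P|^{1-1/Q}$ near $0$ for some $c>0$.
- **Curve selection** [14, Proposition 8.1.13]. If $0$ is in the closure of a semialgebraic set $Z$, there is an analytic curve $x(t)$ with $x(0)=0$ and $x(t)\in Z$ for small $t>0$.

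The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Analysis of Proposition 1

Let $\Phi(\theta)=\min_{w\in\mathcal W}J(\theta,w)$. The minimizer $w(\theta)$ is the projection of $-s(\theta)$ onto $\mathcal W$, so it is locally Lipschitz. By Danskin's theorem, $\Phi$ is $C^1$ and $\nabla\Phi(\theta)=\nabla_\theta J(\theta,w(\theta))$. With $M_k=A+L(w(\theta^k))$, the iteration satisfies

$$
\theta^{k+1}=\theta^k-M_k^{-1}\nabla\Phi(\theta^k),\qquad
\Phi(\theta^k)-\Phi(\theta^{k+1})\ge\tfrac12\nabla\Phi(\theta^k)^\top M_k^{-1}\nabla\Phi(\theta^k). \tag{7}
$$

Since $\mathcal W$ is compact, the iterates are bounded and the eigenvalues of $M_k$ stay in a compact subset of $(0,\infty)$. Let $\theta^*$ be a cluster point, and put

$$r_k=\|\theta^k-\theta^*\|,\qquad \varepsilon_k=\Phi(\theta^k)-\Phi(\theta^*),\qquad g_k=\|\nabla\Phi(\theta^k)\|.$$

By (7), $\varepsilon_k\downarrow0$ and $g_k\to0$. Thus $\theta^*$ and $w^*=w(\theta^*)$ form a stationary pair. If some $\varepsilon_k$ vanishes, the sequence is eventually constant, so assume $\varepsilon_k>0$ throughout. Both steps of (2) are locally Lipschitz and do not increase $J$, whence

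$$
c\,r_k\le\|w^k-w^*\|\le Cr_{k-1},\qquad \varepsilon_k\le\mathrm{gap}_k\le\varepsilon_{k-1}. \tag{8}
$$

**Lemma 1.** *Let $\nu\ge2$. Whenever $g_k\ge c\,\varepsilon_k^{1-1/\nu}$, we have*

$$\|\theta^{k+1}-\theta^k\|\le C\big(\varepsilon_k^{1/\nu}-\varepsilon_{k+1}^{1/\nu}\big).$$

*If the hypothesis holds for all large $k$, then $r_k\le C\varepsilon_k^{1/\nu}$. Moreover, $\varepsilon_k^{1/\nu}$ then decays geometrically if $\nu=2$, and is $O(k^{-1/(\nu-2)})$ if $\nu>2$.*

*Proof.* Concavity and (7) give

$$\varepsilon_k^{1/\nu}-\varepsilon_{k+1}^{1/\nu}\ge\nu^{-1}\varepsilon_k^{1/\nu-1}(\varepsilon_k-\varepsilon_{k+1})\ge cg_k.$$

This proves the step bound, and summing it bounds $r_k$. Also $\varepsilon_{k+1}\le\varepsilon_k-c\,\varepsilon_k^{2-2/\nu}$. For $\nu=2$ this is a contraction. For $\nu>2$, it makes $\varepsilon_k^{2/\nu-1}$ grow by at least a constant per step. ∎

For each face $F$ of $\mathcal W$, let $P_F(\theta)$ be the minimum of $J(\theta,\cdot)$ over the affine hull of $F$. The minimizer is affine in $s(\theta)$, so $P_F$ is a polynomial of degree at most four. On the semialgebraic *piece* where $w(\theta)$ lies in the relative interior of $F$, we have $\Phi=P_F$ and $\nabla\Phi=\nabla P_F$.

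A small ball around $\theta^*$ meets only pieces whose closures contain $\theta^*$. For these, $P_F(\theta^*)=\Phi(\theta^*)$ and $\nabla P_F(\theta^*)=0$. The gradient inequality therefore gives the hypothesis of Lemma 1 with $\nu=Q$ in such a ball. Summing the step bound shows that the sequence never leaves the ball once an iterate is close enough to $\theta^*$. Lemma 1 and (8) now give convergence and both rates, together with

$$r_k\le C\varepsilon_k^{1/Q}. \tag{9}$$

Finally, the map $\theta\mapsto\nabla P_F(\theta)+Ay$ does not depend on $y$. By Sard's theorem, for almost every $y$, every critical point of every $P_F$ has an invertible Hessian. Then $\varepsilon_k\le Cr_k^2\le C'g_k^2$ for large $k$, and Lemma 1 applies with $\nu=2$. ∎

### A.2 Analysis of Theorem 1

Use the variable $x=(A+L(w^*))^{1/2}(\theta-\theta^*)$, and subtract a constant so that $\Phi(0)=0$. This changes $r_k$ and $g_k$ by bounded factors. Equation (7) keeps its form, now with $M_k=I+O(r_k)$. Using $r_{k+1}\ge\langle x^{k+1},x^k\rangle/r_k$, we obtain, for large $k$,

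$$
\varepsilon_{k+1}\le\varepsilon_k-\frac{g_k^2}3,\qquad
r_{k+1}\ge r_k-\frac{\langle x^k,\nabla\Phi(x^k)\rangle}{r_k}-Cr_kg_k. \tag{10}
$$

The next lemma is where the cubic structure enters.

**Lemma 2.** *Near $0$, we have $\langle x,\nabla\Phi(x)\rangle\le3\Phi(x)$.*

*Proof.* Let $u=w(x)-w^*$, $G=\nabla_wJ(x,w(x))$ and $G^*=\nabla_wJ(0,w^*)$. Let $F$ and $F^*$ be the faces on which $\langle G,\cdot\rangle$ and $\langle G^*,\cdot\rangle$ attain their minima over $\mathcal W$. By optimality, $w(x)\in F$ and $w^*\in F^*$.

There are finitely many vertices, so $F\subseteq F^*$ for small $x$. There are finitely many faces and each is closed, so every face containing $w(x)$ also contains $w^*$ for small $x$. Hence $\langle G^*,u\rangle=\langle G,u\rangle=0$.

Expand the cubic polynomial $J$ at $(0,w^*)$ into homogeneous parts $J_1+J_2+J_3$, evaluated at $(x,u)$. Since $J_1=\langle G^*,u\rangle=0$, we have $\Phi(x)=J_2+J_3$. Euler's identity and $\langle G,u\rangle=0$ give

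$$\langle x,\nabla\Phi(x)\rangle=2J_2+3J_3=3\Phi(x)-J_2.$$

Second-order stationarity gives $J_2\ge0$. ∎

**Lemma 3.** *(a) Near $0$, we have $\Phi\le\|x\|\|\nabla\Phi\|$.*

*(b) For every $\delta>0$, there are $c_\delta>0$ and a neighborhood of $0$ in which*

$$0<\Phi<c_\delta\|x\|^3\quad\Longrightarrow\quad\langle x,\nabla\Phi\rangle\le\delta\|x\|\|\nabla\Phi\|.$$

*Proof.* Part (a) is a form of the Bochnak–Łojasiewicz inequality, and we prove both parts together.

If (a) fails, its counterexamples within some piece form a semialgebraic set accumulating at $0$. If (b) fails, consider the pairs $(x,\Phi(x)/\|x\|^3)$ with $\Phi>0$ and $\langle x,\nabla\Phi\rangle>\delta\|x\|\|\nabla\Phi\|$. For $x$ in some piece, they form a semialgebraic set accumulating at $(0,0)$.

In either case, select an analytic curve. Along it, $\|x(t)\|\asymp t^\kappa$ and $\Phi(x(t))\asymp t^\mu$ for positive integers $\kappa$ and $\mu$. Since $tx'=\kappa x+o(\|x\|)$, differentiation gives

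$$(\mu+o(1))\,\Phi=\kappa\langle x,\nabla\Phi\rangle+o\big(\|x\|\|\nabla\Phi\|\big).$$

In case (a), this implies $\mu\le\kappa$, contradicting $\Phi=O(\|x\|^2)$. In case (b), the right side equals $(\kappa+o(1))\langle x,\nabla\Phi\rangle$. Lemma 2 then implies $\mu\le3\kappa$, contradicting $\Phi/\|x\|^3\to0$. ∎

**The upper bound.** Take $\delta=1/(6(Q+1))$, and suppose that $\varepsilon_k<c_\delta r_k^3$ at some sufficiently large $k$. Put $\sigma=g_k/(3r_k)$. By (10) and Lemma 3,

$$\frac{\varepsilon_{k+1}}{\varepsilon_k}\le1-\sigma,\qquad \frac{r_{k+1}}{r_k}\ge1-\frac{2\delta g_k}{r_k}=1-\frac{\sigma}{Q+1}.$$

Here $\sigma<1$ because $\varepsilon_{k+1}>0$. By Bernoulli's inequality, neither $\varepsilon_k/r_k^3$ nor $\varepsilon_k/r_k^{Q+1}$ increases at this step. The first fact lets us repeat the argument at every later step. The second, with (9), then gives

$$\varepsilon_k\le Cr_k^{Q+1}\le C'\varepsilon_k^{1+1/Q},$$

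which is impossible as $\varepsilon_k\downarrow0$. Therefore, for all large $k$,

$$\varepsilon_k\ge c_\delta r_k^3. \tag{11}$$

Lemma 3(a) now gives $g_k\ge\varepsilon_k/r_k\ge c\,\varepsilon_k^{2/3}$. By Lemma 1, $r_k=O(1/k)$.

**The dichotomy.** Every symmetric matrix $H$ satisfies $|x^\top Hx|\le C_H\|Hx\|^2$ for some $C_H$. Apply this to the Hessians at $0$ of the finitely many pieces that accumulate there. Taylor expansion gives a constant $C_0\ge1$ with

$$\varepsilon_k\le C_0(g_k^2+r_k^3).$$

If $\varepsilon_k\ge2C_0r_k^3$, then $g_k^2\ge\varepsilon_k/(2C_0)$, so $\varepsilon_{k+1}\le(1-1/(6C_0))\varepsilon_k$. If this happens for all large $k$, convergence is geometric by Lemma 1.

Otherwise, $\varepsilon_k\le3C_0r_k^3$ at arbitrarily large $k$. At any such index, (10) gives $g_k=O(r_k^{3/2})$, so $r_{k+1}/r_k=1+o(1)$. It follows that $\varepsilon_{k+1}\le3C_0r_{k+1}^3$: use monotonicity if $\varepsilon_k<2C_0r_k^3$, and the contraction above if not. Induction and (11) give $\varepsilon_k\asymp r_k^3$.

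By (10) and Lemma 2, we now have $r_{k+1}\ge r_k-Cr_k^2$. Thus $1/r_k$ grows by at most a constant per step. Hence $r_k\asymp1/k$ and $\varepsilon_k\asymp k^{-3}$, and (8) gives the second alternative.

**Strict complementarity.** In this case $\Phi$ is a single polynomial near $0$. At a local minimizer, its cubic part vanishes on the kernel of its Hessian. Let $x_\perp$ be the component of $x$ orthogonal to that kernel. Then $\|x_\perp\|\le C(\|\nabla\Phi\|+\|x\|^2)$, and so

$$\Phi\le C\big(\|x_\perp\|^2+\|x_\perp\|\|x\|^2+\|x\|^4\big)\le C'\big(\|\nabla\Phi\|^2+\|x\|^4\big).$$

By (11), $r_k^4=o(\varepsilon_k)$. Hence $\varepsilon_k\le Cg_k^2$, and Lemma 1 gives geometric convergence. ∎

### A.3 Analysis of Theorem 2

For every feasible $w$, the matrix $(A+L(w))^{-1}A$ is row-stochastic, so the updated models lie in $[0,20]$. Their optimality conditions give $2|\theta_i-y_i|\le20m=10$. Thus $\theta_1,\theta_2\in[0,6]$ and $\theta_3,\theta_4\in[14,20]$. The same holds at $\theta^0=y$.

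The next level is therefore at most $s_{12}+m\le36.5$, while every link between the two pairs has $s_e\ge64$. These links carry no weight in any iterate or stationary pair.

Write $w_{34}=t$ and $w_{12}=\frac12-t$. A pair with weight $w_e$ has its data difference divided by $1+w_e$ in the model update. So the next value of $t$ is the projection onto $[0,\frac12]$ of

$$\psi(t)=\frac12\left(\frac12+\frac{27/40}{(3/2-t)^2}-\frac{4/5}{(1+t)^2}\right).$$

Direct calculation gives

$$\psi(0)=0,\qquad \psi'(0)=1,\qquad \psi''(0)=-2,\qquad \psi(\tfrac12)=\tfrac{59}{144}<\tfrac12.$$

Also $\psi'>0$ and $\psi'''>0$ on $[0,\frac12]$. The latter makes $(\psi(t)-t)/t^2$ increasing, so $0<\psi(t)<t$ on $(0,\frac12]$.

Hence $t=0$ gives the only stationary pair. A global minimizer exists and is stationary, so it is this pair.

The local initialization gives $t_1=\frac12\big(\frac12+\frac{27}{40}-\frac45\big)=\frac3{16}$. Thus $t_k\downarrow0$ and $t_{k+1}=t_k-t_k^2+O(t_k^3)$. It follows that $1/t_{k+1}-1/t_k\to1$, so $kt_k\to1$. ∎

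### A.4 Analysis of Theorem 3

Consider the system of Section 3.3, and let $K=2^{n+1}$. Write $f\simeq t^a$ if $f=ct^a+O(t^{a+1})$ with $c>0$. Define

$$S(\theta)=\sum_{e\in E_0}\big(s_e(\theta)-s_e(\theta^*)\big).$$

Minimize (1) over signed weights on $E_0$ with sum $m$. The minimizer and the minimum are

$$
\tilde w_e(\theta)=17+\frac{S(\theta)}{|E_0|}-s_e(\theta),\qquad
P(\theta)=\Lambda(\theta)+\frac{S(\theta)^2}{4|E_0|}+\text{const}. \tag{12}
$$

Wherever $\tilde w\ge0$, these are the true weights and $P=\Phi$. We write $s_j$ and $\tilde w_j$ for the values on cable $j$.

**Lemma 4.** *For every $B\ge0$ with at most one exception, and all sufficiently small $a_o>0$, there is an analytic curve $\gamma$ with $\gamma(0)=\theta^*$ such that:*

1. *$v=\gamma'(0)$ is nonzero and spans the kernel of $\nabla^2P(\theta^*)$;*
2. *$\nabla P(\gamma(t))=O(t^{K-1})$ and $\frac{d}{dt}P(\gamma(t))\simeq t^{K-1}$;*
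3. *$\tilde w_j(\gamma(t))\simeq t^{K-2^j}$ for $1\le j\le n$.*

*Proof.* For wheel $j$, use the angle $\phi_j=\arg(p_0-c_j)$ and eleven further coordinates $h_j$. These are $|p_0-c_j|-1$ and the deviations of the other five agents from (5), translated to $c_j$. Write the terminal model as $y_o-\xi+\mathrm i\eta$. Let $\Lambda_0$ and $P_0$ be $\Lambda$ and $P$ with the term $a_o\xi^2/2$ removed.

*Step 1: a curve of critical points.* When all $h_j$ and $\eta$ vanish, cable $j<n$ has

$$
\begin{aligned}
s_j&=\big|\ell+1-\exp(\mathrm i\phi_j)+\zeta(\exp(\mathrm i\phi_{j+1})-1)\big|^2\\
&=17+(\ell+1)\phi_j^2-\sqrt3\,\ell\,\phi_{j+1}+O\big(\phi_j^4+|\phi_j\phi_{j+1}|+\phi_{j+1}^2\big).
\end{aligned} \tag{13}
$$

For $j=n$, the expansion holds with $\xi$ in place of $\phi_{j+1}$ and $2\ell$ in place of $\sqrt3\,\ell$.

Keep the ballast fixed, set $\phi_1=t$, and solve the equations $s_j=17$ successively. The implicit function theorem gives an analytic curve $\gamma_0(t)$ on which

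$$\phi_j\simeq t^{2^{j-1}},\qquad \xi=\xi_0(t)\simeq t^{K/2}.$$

Along it, $S=0$, the cables have weight zero, and every wheel is critical. Hence $\nabla\Lambda_0=\nabla P_0=0$ on $\gamma_0$.

*Step 2: the Hessian of $\Lambda_0$ at $\theta^*$.* The coordinate $\eta$ forms a separate block, equal to $a_o$. Each ballast pair forms a separate positive definite block, since its link has Hessian $16I-2zz^\top$ in the difference vector $z$, and $|z|=1$.

The block $H_{qq}$ of the outer agents is $bI$ plus a bounded matrix independent of $b$. Choose $b$ so that it is positive definite. The Schur complement on the inner agents and $\xi$ is

$$H_{pp}-H_{pq}H_{qq}^{-1}H_{qp}-\frac12\sum_{j=1}^n\nabla s_j\nabla s_j^\top,$$

where $H_{pp}$ and $H_{qp}$ come from the wheels. With its outer agents fixed, an inner agent at position $p$ relative to its center has energy

$$3|p|^2-\tfrac34(8-|p|^2)^2-\tfrac{27}2|p|^2=-\tfrac34(|p|^2-1)^2+\text{const}.$$

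So all three terms of the Schur complement are negative semidefinite, and a kernel vector must annihilate each of them.

- The first term forces tangential velocities $\mathrm i\psi_lp_l$, with $\psi_l$ real.
- By (6), the three outer gradients of a wheel sum to $6\sum_lp_l$ whenever its inner agents lie on the unit circle. The second term therefore forces $\sum_l\psi_l\zeta^l=0$. Thus $\psi_0=\psi_1=\psi_2$, and each inner triangle rotates rigidly.
- By (13), the third term forces the velocities of $\phi_2,\dots,\phi_n$ and $\xi$ to vanish.

The kernel of $\nabla^2\Lambda_0(\theta^*)$ is therefore spanned by $\gamma_0'(0)$. Let $u$ collect all coordinates except $\phi_1$. It follows that $H_\Lambda=\nabla_u^2\Lambda_0(\theta^*)$ is invertible.

*Step 3: the budget and the terminal loss.* By (12), $H_0=\nabla_u^2P_0(\theta^*)$ is a rank-one update of $H_\Lambda$. It is invertible unless

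$$2|E_0|+\nabla_uS^\top H_\Lambda^{-1}\nabla_uS=0.$$

The left side increases strictly with $B$, because the ballast blocks are positive definite. It does not depend on $a_o$, because $\partial_\eta S(\theta^*)=0$. Exclude the at most one value of $B$ where it vanishes.

Let $\mathbf e$ be the coordinate vector of $\xi$. The number $\beta=\mathbf e^\top H_0^{-1}\mathbf e$ is also independent of $a_o$. Take $a_o$ small enough that $1+a_o\beta>0$. Then

$$H=\nabla_u^2P(\theta^*)=H_0+a_o\mathbf e\mathbf e^\top$$

is invertible. The equations $\nabla_uP=0$ and $\phi_1=t$ define an analytic curve $\gamma(t)$.

Since $\nabla_uP(\gamma_0(t))=a_o\xi_0(t)\mathbf e$, the $u$-coordinates of $\gamma$ minus those of $\gamma_0$ equal

$$-a_o\xi_0(t)H^{-1}\mathbf e+O(t^{K/2+1}).$$

Thus $\gamma-\gamma_0=O(t^{K/2})$. Using $\mathbf e^\top H^{-1}\mathbf e=\beta/(1+a_o\beta)$, we also find that on $\gamma$,

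$$\xi=\frac{\xi_0(t)}{1+a_o\beta}+O(t^{K/2+1})\simeq t^{K/2}.$$

*Step 4: the cable weights.* On $\gamma$, we have $0=\partial_\xi P=a_o\xi+\frac12\tilde w_n\partial_\xi s_n$ and $\partial_\xi s_n=-2\ell+O(t)$. Hence $\tilde w_n\simeq t^{K/2}=t^{K-2^n}$.

The energy of wheel $j$ is constant and critical on $h_j=0$, so its $\phi_j$-derivative is $O(\|h_j\|^2)$. Its contribution to $S$ vanishes on $h_j=0$, so the $\phi_j$-derivative of that contribution is $O(\|h_j\|)$. On $\gamma$, both $h_j$ and $S$ are $O(t^{K/2})$. Differentiating (12) therefore gives

$$
2\,\partial_{\phi_j}P=\tilde w_{j-1}\,\partial_{\phi_j}s_{j-1}+\tilde w_j\,\partial_{\phi_j}s_j+O(t^K), \tag{14}
$$

where the first term is absent for $j=1$. By (13), on $\gamma$,

$$-\partial_{\phi_j}s_{j-1}\simeq1,\qquad \partial_{\phi_j}s_j\simeq t^{2^{j-1}}.$$

For $j\ge2$, the left side of (14) vanishes. Downward induction gives $\tilde w_j\simeq t^{K-2^j}$, which is claim 3. For $j=1$, (14) gives $\partial_{\phi_1}P\simeq t^{K-1}$, which proves claim 2. Finally, claim 2 puts $\gamma'(0)$ in the kernel of $\nabla^2P(\theta^*)$. That kernel has dimension at most one because $H$ is invertible. ∎

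We next turn this curve into an orbit by a Lyapunov–Perron argument.

**Lemma 5.** *In the setting of Lemma 4, (2) has an orbit with $\|\theta^k-\theta^*\|\asymp k^{-1/(K-2)}$.*

*Proof.* The map

$$T(\theta)=\theta-\big(A+L(\tilde w(\theta))\big)^{-1}\nabla P(\theta)$$

is analytic near $\theta^*$ and agrees with (2) wherever $\tilde w\ge0$. Let $M=A+L(w^*)$. Since $P\le J(\cdot,w^*)$ with equality at $\theta^*$, we have $\nabla^2P(\theta^*)\preceq M$.

Thus $DT(\theta^*)=I-M^{-1}\nabla^2P(\theta^*)$ is self-adjoint for the $M$-inner product and has nonnegative eigenvalues. The eigenvalue $1$ is simple, with eigenvector $v$. The restriction $U$ of $DT(\theta^*)$ to the $M$-orthogonal complement $V$ of $v$ splits into a contracting part and an expanding part.

Use coordinates $\theta=\gamma(t)+z$ with $z\in V$. The $v$-component of $M^{-1}\nabla P(\gamma(t))$ is $\langle v,\nabla P\rangle/\langle v,Mv\rangle\simeq t^{K-1}$. For small $t>0$ and $\|z\|\le t^{K-3/2}$, it follows that

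$$
T(t,z)=\Big(t-ct^{K-1}+O(t^{K-1/2}),\ \ Uz+f(t,z)\Big),\qquad f(t,z)=O(t^{K-1}), \tag{15}
$$

with $c>0$.

Fix a small $t_0>0$. Let $\mathcal X$ be the set of sequences $(\chi_k)_{k\ge0}$ in the closed unit ball of $V$. It is convex, and it is compact in the product topology. Given $\chi\in\mathcal X$, let $t_{k+1}$ be the first coordinate of $T(t_k,t_k^{K-3/2}\chi_k)$, and let $f_k=f(t_k,t_k^{K-3/2}\chi_k)$.

By (15), $t_k\downarrow0$ and $t_k\asymp k^{-1/(K-2)}$. The ratios $t_{k+1}/t_k$ are uniformly as close to one as we wish if $t_0$ is small. Split $f_k=f_k^-+f_k^+$ into its contracting and expanding components, and set

$$z_k=\sum_{j<k}U^{k-1-j}f_j^--\sum_{j\ge k}U^{k-1-j}f_j^+.$$

Then $z_{k+1}=Uz_k+f_k$. Summing geometric series gives $\|z_k\|\le Ct_k^{K-1}$, with $C$ independent of $\chi$ and of small $t_0$.

For small $t_0$, the map $\chi\mapsto(z_k/t_k^{K-3/2})_k$ therefore sends $\mathcal X$ into itself. It is continuous, since each $t_k$ and $f_k$ depends on finitely many coordinates and the series converge uniformly. The Schauder–Tychonoff theorem gives a fixed point. For this fixed point, $\theta^k=\gamma(t_k)+z_k$ is an orbit of $T$.

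By Lemma 4, every cable weight on this orbit is at least $ct_k^{K-2}-Ct_k^{K-1}$, which is positive for small $t_0$. The other weights are positive by continuity. So it is also an orbit of (2), and its distance from $\theta^*$ has order $t_k$. ∎

Taking $B\in\{0,1\}$ gives the stated rate with at most $6n+3$ agents and a chosen starting point. It remains to reach the orbit from $\theta^0=y$.

**The first step.** Choose an admissible $B\in\{nR^2,nR^2+1\}$. Let $\theta^\sharp$ be a sufficiently late point of the orbit in Lemma 5. We add agents so that the first level is $R^2$ and the first update sends the original agents to $\theta^\sharp$.

At level $R^2$ and models $y$, the ballast links have weight zero and each core link has weight at most $R^2$. Call these weights $w^1$. For each original agent, the missing force is

$$F_i=a_i(\theta_i^\sharp-y_i)+\sum_{j:\{i,j\}\in E_0}w^1_{ij}(\theta^\sharp_i-\theta^\sharp_j).$$

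A core agent has at most four links, each shorter than $5$ at $\theta^\sharp$, and its loss gradient has norm at most $55$. Hence $|F_i|\le21R^2$. A ballast agent has $|F_i|\le17$. In both cases, $|\theta_i^\sharp-y_i|<R/2$.

Link agent $i$ to a new *helper* of curvature $R^2$. For $\omega\in[0,R^2/4]$, place the helper's data on the ray from $\theta_i^\sharp$ in direction $F_i$, at distance $\sqrt{R^2-\omega}$ from $y_i$. If $F_i=0$, use any direction. The new link has weight $\omega$ at level $R^2$. The distance $\varrho(\omega)$ from $\theta^\sharp_i$ to the helper's data is continuous in $\omega$ and is at least $R/3$.

If agent $i$ is at $\theta_i^\sharp$, the helper's optimal model lies on this ray, at distance

$$\frac{R^2}{R^2+\omega}\,\varrho(\omega)\ge\frac R4 \tag{16}$$

from $\theta_i^\sharp$. Its pull on agent $i$ is $\omega$ times this distance. Since $4|F_i|/R\le84R\le R^2/4$, the intermediate value theorem gives some $\omega\le4|F_i|/R$ for which the pull equals $|F_i|$. Fix this choice.

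The total weight used so far is at most

$$10nR^2+(6n+1)R^2/4+2B\le14B\le m.$$

Write the remaining budget as $B\omega_0$. Since $m\le17B$, we have $0\le\omega_0\le17$. Add $B$ separate *spare pairs*, each with one link, curvatures $R^2$, and data at squared distance $R^2-\omega_0$.

The weights at level $R^2$ now sum to exactly $m$, so they are the output of the first graph step. By the choice of helpers, the unique solution of the first model update equals $\theta^\sharp$ on the original agents.

**Later steps.** After this update, every helper link has length at least $R/4$ by (16). Every spare link has length $R^2\sqrt{R^2-\omega_0}/(R^2+2\omega_0)>R/2$. The level along the orbit of Lemma 5 is below $18$, so these links receive no weight in the second step.

The helpers and spare agents then return to their data. Their links remain longer than $R/4$ and never receive weight again. The original agents therefore follow the orbit of Lemma 5 from $\theta^\sharp$ onward.

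Finally, translate the connected components far apart, and join them in a path through helpers and spare agents. Each model stays in the convex hull of its component's data and the level never exceeds $R^2$, so the joining links receive no weight. In the chosen-start version, join the ballast pair, if present, to the terminal in the same way.

The maximum degree is five, and the number of agents is $2(6n+1+2B)+2B<10^6n$. Lemma 5 and (8) give the stated rates for both the models and the graph. ∎
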